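# The noise spectrum of avalanche routing in large subcritical networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Avalanches of synchronous spikes can route a stimulus to a receiver which responds only to large events. The existing theory of this mechanism treats avalanches one at a time, and leaves open how much noise they deliver to a receiver which integrates many of them. Here we compute the noise spectrum of any polynomially bounded function of avalanche size in networks of homogeneous populations of non-leaky excitatory neurons. Our results hold in the limit of large population size $n$, at fixed subcritical coupling and constant drive, for input pulses of size $n^{-2}\ll u_0\ll n^{-1}$. The part of a readout which is linear in avalanche size produces sharp lines at the multiples of the firing rates. The remainder is white, and cannot be predicted even from all membrane potentials a fixed time earlier. At the published couplings of the routing model, the limit formula puts the noise between the lines sixteen times below that of shuffled avalanches. For one population behind a size threshold, the signal-to-noise ratio between the lines increases strictly with coupling. For a leaky receiver in the routing network, the optimal distance from criticality vanishes as the inverse cube root of the integration time.

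## I. Introduction

A cortical neuron receives many signals at once, and attention decides which of them it passes on. Schünemann and Ernst [1] proposed that this selection rests on spontaneous synchronization. In their model, two V1 populations emit avalanches, and only avalanches above a size threshold reach V4. Attention activates a small control population which enlarges the avalanches in one pathway.

Their analysis builds on exact distributions of single avalanches in the Eurich–Herrmann–Ernst (EHE) model [2,3], and treats the avalanches in a bin of 1 ms as independent. On this time scale routing is best at intermediate coupling, and the order of the avalanches is irrelevant. However, a non-leaky neuron forgets nothing. After it has joined an avalanche, it is unavailable for about one interspike interval. What a slower receiver gains or loses from this memory depends on the joint statistics of avalanche sizes at all lags.

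Such statistics are best understood for *linear* readouts. Long-time spike count covariances of EHE networks are given in [3], and the summed avalanche size of the Oslo model has strongly suppressed fluctuations [4]. Related noise shaping occurs in integrate-and-fire neurons and populations [5–7]. A size threshold is nonlinear, and it breaks the balance between input and output on which [3,4] rely. Spectra of synchronous output have been approximated for uncoupled neurons [8]. The closest result we know concerns elastic interfaces, for which Thiery, Le Doussal and Wiese obtained the two-avalanche size density to first order in a renormalization group expansion [9,10].

In this contribution we ask how much of the noise of a nonlinear avalanche readout is removed by the memory of the network. We answer this in closed form for large subcritical networks of homogeneous populations driven by small pulses. The proof covers lags of many firing cycles, and allows feedback between populations. We then apply the result to the routing network and determine how the optimal coupling depends on the integration time of the receiver.

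## II. Results

### A. Populations and readouts

We consider $d$ populations, where population $p$ contains $n_p=\kappa_pn$ neurons. A neuron fires when its potential reaches $1$, and its potential is then lowered by $1$. A spike of a neuron $j$ in population $q$ raises every neuron $i$ of population $p$, the sender included, by $W_{ij}=M_{pq}/n_p\ge0$. Each neuron of $p$ independently receives pulses of size $u_0$ at Poisson rate $\mu_p/u_0$, with $\mu_p>0$. This is the continuous-time form of the drive in [1]. Each avalanche ends before the next pulse arrives.

We keep $\kappa$, $M$ and $\mu$ fixed, let $n\to\infty$, and make two assumptions.

- **(A1) Subcritical coupling.** Let $M^0$ and $W^0$ be obtained by deleting the connections between populations which lie on no directed cycle. The row sums of $W^0$ are at most $w<1$.
- **(A2) Small pulses.** $nu_0\to0$ and $n^2u_0\to\infty$.

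If the connections between populations are feedforward, (A1) just says $M_{pp}<1$. It always implies that $M$ has spectral radius below one. The network is taken in its uniform stationary state (Methods A).

An avalanche is described by the vector $s\in\mathbb N^d$ of its spike counts. A *readout* is a function $g(s)$ of at most polynomial growth, and $Y_g(T)$ is the sum of $g$ over the avalanches in $(0,T]$.

Single avalanches approach a branching process in which a spike in $q$ has a Poisson number of children in $p$, with mean $M_{pq}$. Let $\nu(s)$ be the rate of cascades with total progeny $s$ when cascades start in $p$ at rate $\kappa_p\mu_p$, and write $\nu(g)=\sum_s\nu(s)g(s)$. We introduce the firing rates $r_p$ and the linear readouts $\zeta_p$, which are orthogonal:

$$
\kappa_pr_p=\sum_q(1-M)^{-1}_{pq}\kappa_q\mu_q,\qquad \zeta(s)=(1-M)s,\qquad \nu(\zeta_p\zeta_q)=\delta_{pq}\kappa_pr_p. \tag{1}
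$$

Every readout thus splits into a linear part and a residual,

$$
g=\sum_pb_p\zeta_p+g_\perp,\qquad b_p=\frac{\nu(g\zeta_p)}{\kappa_pr_p},\qquad \Phi:=\nu(g_\perp^2)=\nu(g^2)-\sum_p\kappa_pr_pb_p^2. \tag{2}
$$

### B. Noise spectrum of avalanche readouts

The two parts of Eq. (2) behave very differently in time. We write $\{x\}$ for the fractional part of $x$.

**Theorem 1.** *Under (A1) and (A2), for every readout $g$ and fixed $T>0$, we have $\mathbb EY_g(T)/n\to T\nu(g)$ and*

$$
\frac1n\operatorname{var}Y_g(T)\longrightarrow \Phi T+\sum_p\kappa_pb_p^2\,\{r_pT\}\bigl(1-\{r_pT\}\bigr). \tag{3}
$$

*The noise spectrum divided by $n$ converges vaguely to*

$$
\mathcal S(f)=\Phi+\sum_p\kappa_pb_p^2r_p^2\sum_{k\ne0}\delta(f-kr_p). \tag{4}
$$

If the avalanches are shuffled, that is, drawn independently at the same rates, the limiting spectrum is white at the level $\nu(g^2)$. Equation (3) agrees with this for $r_pT\ll1$, which justifies the approximation made in [1] for short bins. The true dynamics, however, collects the amount $\nu(g^2)-\Phi$ of this broadband noise into lines. Only the *floor* $\Phi$ remains between them.

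Applying Theorem 1 to indicator functions and polarizing gives the covariance density of avalanches of sizes $s$ and $s'$ at lag $t$, again divided by $n$:

$$
\nu(s)\delta_{ss'}\delta(t)+\nu(s)\nu(s')\sum_p\frac{\zeta_p(s)\zeta_p(s')}{\kappa_p}\Bigl[\sum_{k\neq0}\delta(r_pt-k)-1\Bigr]. \tag{5}
$$

In a single population, two avalanches are therefore anticorrelated at all lags except whole numbers of firing cycles.

### C. What the network remembers

Equation (5) contains no term for the repetition of an individual avalanche. Its neurons return together after one cycle, but their grouping into avalanches is lost. The following statement shows that the grouping is not even stored in the membrane potentials.

**Theorem 2.** *Assume (A1) and (A2), and fix a readout $g$ and $T,\delta>0$. Let $F$ be a square-integrable function of all potentials and inputs up to time $-\delta$, or of all potentials and inputs from time $T+\delta$ on. Then, uniformly in $F$,*

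$$
\bigl|\operatorname{cov}\bigl(F,Y_{g_\perp}(T)\bigr)\bigr|\le o(\sqrt n)\,\sqrt{\operatorname{var}F}. \tag{6}
$$

The reason is a separation of scales. In a fixed time, input noise displaces the potentials by about $\sqrt{u_0}$. This is too little to disturb the firing cycle, but far more than the spacing $1/n$ on which avalanches are decided.

### D. Noise in the routing network

The sending stage of [1] consists of V1 populations $A$ and $B$ with $\kappa_A=\kappa_B=1$, and an active control population $a$ with $\kappa_a=\kappa$. The non-zero couplings are

$$
M_{AA}=M_{BB}=\alpha,\qquad M_{aa}=\alpha_a,\qquad M_{Aa}=\gamma>0 .
$$

We put $\varepsilon=1-\alpha$ and $\varepsilon_a=1-\alpha_a$. All neurons have drive $\mu=r\varepsilon$, so that $r_B=r$, $r_a=r\varepsilon/\varepsilon_a$ and $r_A=\chi r$ with $\chi=1+\kappa\gamma/\varepsilon_a$. The input to V4 is the readout

$$
g=g_A+g_B,\qquad g_X(s)=s_X\,\mathbf 1\{s_X\ge\theta\},
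$$

with an integer threshold $\theta\ge2$.

**Signal.** A stimulus multiplies all pulse rates in its pathway by a common time-dependent factor. The uniform state is preserved by any such drive, so the mean output follows this factor without delay. The gains are $G_A=\nu(g_A)$ and $G_B=\nu(g_B)$, with or without shuffling.

**Noise of one population.** For $B$ alone, $\nu(s)=\mu e^{-\alpha s}(\alpha s)^{s-1}/s!$. Let $P_k$ be the fraction of the moment $\sum_ss^k\nu(s)$ carried by sizes $s\ge\theta$. Then $b_B=P_2/\varepsilon$, and

$$
G_B=rP_1,\qquad \nu(g_B^2)=\frac{rP_2}{\varepsilon^2},\qquad \Phi_B=\frac{rP_2(1-P_2)}{\varepsilon^2}. \tag{7}
$$

Shuffling raises the noise between the lines by the factor $1/(1-P_2)$, which diverges like $\varepsilon^{-3}$ as $\alpha\to1$.

Adding a linear function to $g$ does not change $\Phi$. The transmitted spikes therefore have the same floor as the *rejected* spikes. Large avalanches dominate the shuffled noise, while small avalanches set the floor.

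**Effect of attention.** Table I evaluates the limit formulas at the default couplings of [1]. The two pathways are independent, so their noise adds. The total is $88.0\mu$ after shuffling and $5.5\mu$ between the lines, a factor of sixteen. Attention more than doubles the shuffled noise of its pathway, but raises the floor by only about 11%.

| | non-attended | attended |
|---|---|---|
| gain | 1.73 | 2.58 |
| shuffled noise | 26.2 | 61.8 |
| noise floor | 2.6 | 2.9 |

*Table I. Limit values in units of $\mu$, for the parameters in Methods G.*

**Output of V4.** Let V4 contain $n$ neurons with recurrent weights $\alpha_4/n$, where $\alpha_4<1$. Each transmitted spike raises all of them by $\gamma_4/n$, and V4 starts independently in its uniform state. Its spike count then has the limiting spectrum

$$
\frac{1}{(1-\alpha_4)^2}\Bigl[\gamma_4^2\,\mathcal S(f)+r_4^2\sum_{k\ne0}\delta(f-kr_4)\Bigr],\qquad r_4=\frac{\gamma_4\nu(g)}{1-\alpha_4}. \tag{8}
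$$

V4 adds lines of its own, but leaves the signal-to-noise ratio between the lines unchanged.

### E. Effect of recurrent coupling

We measure the routing of a weak, slow stimulus by its squared gain divided by the noise power at constant drive. Under the spectrum (4), a leaky receiver with kernel $e^{-t/\tau}$ has output variance $\tau\Phi_\tau/2$, where

$$
\Phi_\tau=\Phi+\sum_p\kappa_pr_pb_p^2\,\mathcal L\Bigl(\frac1{2r_p\tau}\Bigr),\qquad \mathcal L(y)=\coth y-\frac1y. \tag{9}
$$

The ratio $Q_\tau=G^2/\Phi_\tau$ increases with $\tau$. It starts at the shuffled value $Q_0=G^2/\nu(g^2)$ and tends to the value between the lines, $Q_\infty=G^2/\Phi$.

**Theorem 3.** *Fix $r$ and $\theta\ge2$, and consider the limiting spectrum (4).*

*(a) For one population, $Q_0$ vanishes as $\alpha\to0$ and as $\alpha\to1$. In contrast, $Q_\infty$ increases strictly and without bound:*

$$
\frac{d\log Q_\infty}{d\alpha}\ge\frac1{\alpha(1-\alpha)} .
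$$

*(b) In the routing network, fix $\kappa,\gamma,\alpha_a$ and take $G=G_A$. The limit $\varphi=\lim_{\alpha\to1}\Phi/(r\varepsilon)$ exists and is positive, and $Q_\infty\sim\chi^2r/(\varphi\varepsilon)$ as $\alpha\to1$. For each $\tau>0$ the maximum of $Q_\tau$ over $\alpha\in[0,1)$ is attained, and any maximizer satisfies*

$$
1-\alpha^*(\tau)\sim\Bigl(\frac{2+\kappa\gamma^2/\varepsilon_a^2}{3\varphi\,r\tau}\Bigr)^{1/3}\qquad(\tau\to\infty). \tag{10}
$$

The intermediate optimum found in [1] thus reflects the speed of the receiver. Stronger coupling lowers the floor near criticality but raises the lines, and a slower receiver can tolerate higher lines.

## III. Discussion

We have shown that, in the limit considered, single-avalanche statistics determine all two-time correlations of avalanche sizes through one orthogonal decomposition. For one population, the factor $ss'\nu(s)\nu(s')$ in Eq. (5) has the form found perturbatively for interfaces [9,10]. In the EHE model this form is an exact limit at all lags, with one such term for each population.

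The result also clarifies the role of oscillations in [1]. Selectivity is a ratio of gains, so it does not depend on them. Fidelity does. At the default parameters the V1 lines lie at 40 Hz, 52 Hz and their harmonics, and the lines hold most of the noise which shuffling would spread over all frequencies. An experimental signature would be that synchronous output loses its spectral peaks once its regression on the spike counts, avalanche by avalanche, is subtracted.

Azizpour et al. [11] found in a stochastic network model that finite integration times shift optimal sensitivity away from criticality. Equation (10) gives an explicit law of this kind for routing. Approaching criticality still has a price, because the selectivity $G_A/G_B$ then tends to the plain rate ratio $\chi$.

Our analysis has several limits. We take $n\to\infty$ before $\alpha\to1$ or $\tau\to\infty$, so the critical scaling $1-\alpha=n^{-1/2}$ is not covered. We give no convergence rate, and Table I is not a simulation at $n=100$. Finite pulses and strong flicker should broaden the lines. Some lower bound on $u_0$ is to be expected, since an isolated population under noiseless drive repeats the same avalanches in every cycle. We have not shown that either bound in (A2) is sharp.

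## IV. Methods

Constants $c,C>0$ do not depend on $n$ and may change from line to line. We write $X_i(t)$ for the external input to neuron $i$ in $(0,t]$, $\mu_i$ for its drive, and $N(t)$ for the vector of population spike counts.

### A. Phase space and spike counts

We use the following results of [3, Sec. III and Appendix B], which parallel Dhar's theory of abelian sandpiles [12]. Let $V\ge0$ be a coupling matrix with thresholds $U_i>\sum_jV_{ij}$. A nonempty set $I$ is *forbidden* for a state $u$ if $u_i<\sum_{j\in I}V_{ij}$ for all $i\in I$. Let $D(V,U)$ be the set of $u\in\prod_i[0,U_i)$ without a forbidden set. Then:

- $D(V,U)$ is preserved by input followed by relaxation;
- it tiles space under the lattice generated by the columns of $\operatorname{diag}U-V$;
- its volume is $\det(\operatorname{diag}U-V)$.

We also use the abelian property: spike counts and final state do not depend on the order of inputs and spikes.

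Put $D=D(W^0,\mathbf 1)$. The matrix $W$ is block triangular, with the same diagonal blocks as $W^0$. Applying these results block by block shows that $D$ is preserved by the dynamics and tiles space under the lattice of $1-W$. On the resulting torus the dynamics is $u(t)=u(0)+X(t)$. The uniform law on $D$ is therefore preserved by any input which is independent of the initial state.

The volume $\det(1-M^0)$ of $D$ does not depend on $n$. Hence the stationary law is at most $C$ times the *cube law*, under which the initial potentials are independent and uniform on $[0,1)$.

**Spike counts.** Since potentials return to $[0,1)$ after each avalanche,

$$
N_p(t)=\sum_{i\in p}\bigl\lfloor u_i(0)+X_i(t)+(MN(t))_p/n_p\bigr\rfloor. \tag{11}
$$

Choose a positive vector $v$ with $Mv\le\rho v$ and $\rho<1$. Suppose that

$$
\sum_{i\in p}\lfloor u_i(0)+X_i(t)+\rho zv_p/n_p\rfloor\le zv_p\quad\text{for all }p .
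$$

Then $N(t)\le zv$, by induction over the spikes. For uniform $u$ and $x,\lambda\ge0$ we have $\mathbb Ee^{\lambda\lfloor u+x\rfloor}\le e^{(e^\lambda-1)x}$. A Chernoff bound under the cube law, with $(e^\lambda-1)\rho<\lambda$, gives

$$
\mathbb P(|N(t)|>z)\le Ce^{Cnt-cz}. \tag{12}
$$

All readouts thus have moments which are polynomially bounded in $n$. Events of superpolynomially small probability can be ignored in their covariances.

**Orthogonality.** In a cascade started in $p$, the vector $\zeta(s)$ equals the unit vector $e_p$ plus the sum of the centered Poisson offspring vectors of all spikes. Wald's identities give

$$
\mathbb E\,\zeta\zeta^T=e_pe_p^T+\operatorname{diag}(M\,\mathbb Es)=\operatorname{diag}(\mathbb Es).
$$

Summing with weights $\kappa_p\mu_p$ proves the last identity in Eq. (1).

### B. Avalanches in a short window

Fix $K>0$ and cut $(0,T]$ into $m=\lceil nT/K\rceil$ equal *slots*. In slot $j$, let $x_{ij}$ be the external input to neuron $i$, and $I_j$ the set of neurons which fire. Let $O_j$ be the ordered list of avalanche sizes, $S_j$ their sum, and $Y_j$ their total readout.

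Let $\Gamma$ be the event that every neuron receives less than $1-w$ in the window, counting external and recurrent input. By Eq. (12), a Poisson tail bound and $nu_0\to0$, there is an $\eta>0$ such that $\mathbb P(\Gamma^c)\le Ce^{-cn}$ for $T\le\eta$. We assume $T\le\eta$ in Methods B to D. On $\Gamma$ no neuron fires twice. Those which fire start above $w$, and so cannot belong to a forbidden set.

**Product structure.** Fix the inputs and disjoint sets $I_1,\dots,I_m$ compatible with $\Gamma$, with union $I$. For $i\in I_j$, let $y_i$ be $1-u_i(0)$ minus the external input before slot $j$ and the input from $I_1,\dots,I_{j-1}$. By the abelian property, $u(0)$ lies in $D$ and produces these sets exactly when

$$
y_{I_j}\in R_j\ \text{ for all }j,\qquad u_{I^c}(0)\in D(W^0_{I^c},U). \tag{13}
$$

Here $U_i=1-X_i(T)-\sum_{k\in I}W_{ik}$, and $R_j$ is a union of boxes, one for each ordering $\prec$ of $I_j$:

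$$
R_j=\bigcup_\prec\Bigl\{0<y_i\le x_{ij}+\sum_{k\prec i}W_{ik}\ \text{ for all } i\in I_j\Bigr\}.
$$

This extends the single-avalanche factorization of [3] to many slots.

The list $O_j$ depends only on $y_{I_j}$ and on the pulses to $I_j$ in slot $j$. Since the slots have independent, identically distributed inputs, the law of $(O_1,\dots,O_m)$ restricted to $\Gamma$ is invariant under permutations. Therefore

$$
\operatorname{var}Y_g(T)=m\operatorname{var}Y_1+m(m-1)\operatorname{cov}(Y_1,Y_2)+o(1). \tag{14}
$$

**Two slots.** To compute the right-hand side, we discard pulses which would raise $x_{ij}$ above $(1-w)/8$, and consider only lists with at most $\log^2n$ spikes. Both changes are negligible, and they make compatibility automatic for a window of two slots.

Let $\bar x_p$ be the mean input per slot to a neuron of $p$. For a list $o$ with sum $s$, put $\ell_p=n_p\bar x_p+(Ms)_p$. Let $\lambda_n(o)$ be $\prod_pn_p^{s_p}/s_p!$ times the expected volume of the vectors $y$ for which a given set with counts $s$ produces $o$.

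The last region in Eq. (13) has a determinant as its volume. This is affine in each $U_i$, so averaging replaces the independent inputs by their means. Summing over the sets gives

$$
\mathbb P(O_1=o)=\lambda_n(o)Z(s,\ell),\qquad \mathbb P(O_1=o,O_2=o')=\lambda_n(o)\lambda_n(o')Z(s+s',\ell+\ell'),
$$

where

$$
Z(s,\ell)=\frac{\det\bigl(\delta_{pq}-\frac{n_p-s_p}{n_p-\ell_p}M^0_{pq}\bigr)}{\det(1-M^0)}\prod_p\frac{n_p!}{(n_p-s_p)!\,n_p^{s_p}}\Bigl(1-\frac{\ell_p}{n_p}\Bigr)^{n_p-s_p}.
$$

Taylor expansion yields, with a function $L_n$ which is linear in $(s,\ell)$,

$$
\log Z(s,\ell)=L_n(s,\ell)-\sum_p\frac{(s_p-\ell_p)^2}{2n_p}+O\Bigl(\frac{(1+|s|)^3}{n^2}\Bigr).
$$

The linear term cancels in the ratio

$$
\frac{Z(s+s',\ell+\ell')}{Z(s,\ell)Z(s',\ell')}=1-\sum_p\frac{(s_p-\ell_p)(s_p'-\ell_p')}{n_p}+O\Bigl(\frac{(1+|s|+|s'|)^4}{n^2}\Bigr).
$$

Now $s_p-\ell_p=\zeta_p(s)-n_p\bar x_p$. Also $\mathbb E\zeta_p(S_1)=n_p\bar x_p$, because the mean potentials are stationary. Using Eq. (12) to sum the error terms, we obtain

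$$
\operatorname{cov}(Y_1,Y_2)=-\sum_p\frac{\operatorname{cov}\bigl(Y_1,\zeta_p(S_1)\bigr)^2}{n_p}+O(n^{-2}). \tag{15}
$$

**One slot.** Multiply times and distances to threshold by $n$. Since $nu_0\to0$, the rescaled input paths converge uniformly in probability to $t\mapsto\mu_it$, with bounded moments. For $y$ outside finitely many hyperplanes, all paths close enough to this limit produce the same list. Hence $\lambda_n(o)$ converges to its value for linear input, while

$$
Z(s,\ell)\to\exp\Bigl(-\sum_p\bigl[\kappa_p\mu_pK+(Ms)_p\bigr]\Bigr).
$$

The product of these limits is the probability of $o$ in the following *reference system*, run for time $K$. The distances to threshold in $p$ form a Poisson process of intensity $\kappa_p$. They decrease at speed $\mu_p$, and by $M_{pq}/\kappa_p$ at each spike in $q$. A point fires and is removed when it reaches zero.

Every advance exposes a fresh part of the Poisson processes. The avalanches of the reference system thus form a Poisson process of intensity $\nu$. Denote their total readout and size by $Y^K$ and $S^K$. By Eq. (12), $(Y_1,S_1)$ converges to $(Y^K,S^K)$ with all moments.

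This proves the statement about the mean in Theorem 1. With Eqs. (14) and (15) it also gives

$$
\frac1n\operatorname{var}Y_g(T)\to T\nu(g^2)-T^2\sum_p\frac{\nu(g\zeta_p)^2}{\kappa_p}\qquad(T\le\eta). \tag{16}
$$

### C. Smoothing by the input noise

Let $F$ be as in Theorem 2. By the Markov property, its covariance with any readout in $(0,T]$ is unchanged if we replace it by

$$
\tilde F=\Psi(u(0))\quad\text{(past)},\qquad \tilde F=\Psi(u(0)+X(T))\quad\text{(future)}.
$$

Here $\Psi(u)=\mathbb E\Psi_0(u\mp X(\delta))$ is a function on the torus, and $\Psi_0$ is the conditional expectation of $F$ given $u(-\delta)$ or $u(T+\delta)$, respectively.

Averaging over $X(\delta)$ multiplies the Fourier coefficient of $e^{2\pi i\xi\cdot u}$ by a number of modulus $e^{-\delta\omega(\xi)}$, where

$$
\omega(\xi)=\sum_i\frac{\mu_i}{u_0}\bigl(1-\cos2\pi u_0\xi_i\bigr).
$$

Parseval's identity and $\omega e^{-2\delta\omega}\le1/\delta$ give

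$$
\sum_i\bigl\|\Psi(\cdot+u_0e_i)-\Psi\bigr\|_2^2\le Cu_0\sum_{\xi\ne0}|\hat\Psi_0(\xi)|^2\,\omega(\xi) e^{-2\delta\omega(\xi)}\le\frac{Cu_0}{\delta}\operatorname{var}F. \tag{17}
$$

### D. Resampling within slots

We prove Theorem 2 by a resampling which hardly changes $\tilde F$, but renews almost all fluctuations of $Y=Y_{g_\perp}(T)$. The strategy is borrowed from the Boltzmann–Gibbs principle for particle systems [13,14]. In this subsection $Y_j$ and $Y^K$ refer to $g_\perp$.

Fix an integer $L$. Call slot $j$ *tame* if it contains at most $L$ spikes and $|nx_{ij}-\mu_iK|\le(nu_0)^{1/4}$ for all $i\in I_j$. In a slot with at most $L$ spikes, neuron $i$ can fire only if it starts within $x_{ij}+CL/n$ of threshold. Stationary potentials have bounded densities, and $\operatorname{var}(nx_{ij})\le Cnu_0$. A union bound therefore gives

$$
\mathbb P(|S_j|\le L,\ j\text{ not tame})\le C\max_i\mathbb E\bigl[nx_{ij}+CL;\ |nx_{ij}-\mu_iK|>(nu_0)^{1/4}\bigr]\to0. \tag{18}
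$$

Let the $\sigma$-field $\mathcal H$ reveal all $x_{ij}$ and the spike count of each neuron in each slot. It also reveals all initial potentials and pulse times in the window, with one exception. On $\Gamma$, for a neuron which fires in a tame slot, it reveals $u_i(0)$ only modulo $u_0$, and hides the times of its pulses in that slot.

By Eq. (13), the hidden variables of different slots are independent given $\mathcal H$. In a tame slot, $y_{I_j}$ is uniform on the intersection $\Lambda_j$ of $R_j$ with a lattice of mesh $u_0$. The hidden pulse times are uniform and independent of $y_{I_j}$.

**Resampling hardly changes $\tilde F$.** Constants in this step may depend on $K$ and $L$. The set $\Lambda_j$ is a union of at most $L!$ lattice boxes, each at most $H=C/(nu_0)$ sites wide. They all contain the core $\{y_i\le x_{ij}\text{ for all }i\}$, which fills a fraction at least $c$ of each.

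On one box, the variance of a function $\psi$ is at most $H^2$ times the mean squared lattice gradient. By the Cauchy–Schwarz inequality, the squared difference between its means over the box and over the core is at most $1/c$ times this variance. Summing over the boxes gives

$$
\sum_{y\in\Lambda_j}\bigl(\psi(y)-\bar\psi_{\rm core}\bigr)^2\le CH^2\sum_{\text{neighbors }y,y'\in\Lambda_j}\bigl(\psi(y)-\psi(y')\bigr)^2 .
$$

We combine the slots by the Efron–Stein inequality [15], add the omitted lattice edges, and average over $\mathcal H$. Since $X(T)$ is $\mathcal H$-measurable and the argument of $\Psi$ is uniform on the torus, Eq. (17) applies to both forms of $\tilde F$:

$$
\mathbb E\operatorname{var}(\tilde F\mid\mathcal H)\le\frac{C}{\delta\,n^2u_0}\operatorname{var}F=o(1)\operatorname{var}F. \tag{19}
$$

**Resampling renews $Y$.** By conditional independence, $\operatorname{var}(Y\mid\mathcal H)$ is the sum of $\operatorname{var}(Y_j\mid\mathcal H)$ over the tame slots on $\Gamma$, and zero outside $\Gamma$.

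In a tame slot, the rescaled mesh $nu_0$ tends to zero, the boxes converge, and the input paths converge to straight lines. This holds uniformly in the revealed data. The conditional law of $Y_j$ therefore approaches the law of $Y^K$ given $S^K=S_j$ in the reference system. Since $Y_j$ is bounded in tame slots, stationarity and Eq. (18) give

$$
\frac1n\mathbb E\operatorname{var}(Y\mid\mathcal H)\to\frac TK\,\mathbb E\bigl[\operatorname{var}(Y^K\mid S^K);\ |S^K|\le L\bigr].
$$

By Eq. (16), $\operatorname{var}Y/n\to T\Phi=(T/K)\operatorname{var}Y^K$. Subtracting yields

$$
\lim_{L\to\infty}\lim_{n\to\infty}\frac1n\operatorname{var}\mathbb E[Y\mid\mathcal H]=\frac TK\operatorname{var}\mathbb E[Y^K\mid S^K]. \tag{20}
$$

**Spike counts do not predict the residual.** It remains to show that Eq. (20) vanishes as $K\to\infty$. Put $\bar Y=Y^K-\mathbb EY^K$. For compound Poisson sums,

$$
\mathbb E\bigl[\bar Ye^{i\vartheta\cdot S^K}\bigr]=K\,\nu\bigl(g_\perp(e^{i\vartheta\cdot s}-1)\bigr)\exp\bigl(K\nu(e^{i\vartheta\cdot s}-1)\bigr).
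$$

The residual is orthogonal to all linear functions, and $\nu$ gives positive mass to each unit vector. The modulus of this expression is thus at most $CK|\vartheta|^2e^{-cK|\vartheta|^2}$ on $[-\pi,\pi]^d$, with constants independent of $K$. Fourier inversion gives $|\mathbb E[\bar Y;S^K=s]|\le CK^{-d/2}$ for all $s$.

We sum this bound over $|s-\mathbb ES^K|\le R\sqrt K$, with $R,K\ge1$, and use the Cauchy–Schwarz and Chebyshev inequalities outside. This gives

$$
\|\mathbb E[\bar Y\mid S^K]\|_1\le CR^d+C\sqrt K/R ,
$$

so the norm is $o(\sqrt K)$. The $L^4$ norm is at most $\|\bar Y\|_4=O(\sqrt K)$. By Hölder's inequality the $L^2$ norm is $o(\sqrt K)$, as required.

**Proof of Theorem 2.** Conditioning on $\mathcal H$ gives

$$
|\operatorname{cov}(F,Y)|\le\bigl(\mathbb E\operatorname{var}(\tilde F\mid\mathcal H)\,\operatorname{var}Y\bigr)^{1/2}+\bigl(\operatorname{var}F\,\operatorname{var}\mathbb E[Y\mid\mathcal H]\bigr)^{1/2}.
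$$

Divide by $\sqrt{n\operatorname{var}F}$, use Eqs. (19) and (20), and let $n$, $L$ and $K$ tend to infinity in this order. This proves Eq. (6) for $T\le\eta$. A longer window is a finite union of short ones. ∎

### E. Linear readouts and long windows

We first work under the cube law, with any fixed $T$, and write $u_i=u_i(0)$. Equation (11) becomes

$$
Y_{\zeta_p}(T)=\sum_{i\in p}\bigl(X_i(T)+u_i-\tfrac12\bigr)-\Xi_p(z_p),
$$

where $z_p=(MN(T))_p/n_p$ and

$$
\Xi_p(z)=\sum_{i\in p}\bigl(\{u_i+X_i(T)+z\}-\tfrac12\bigr).
$$

The variables $\{u_i+X_i(T)\}$ are independent and uniform. Hence $\Xi_p(z)-\Xi_p(0)$ is an unnormalized uniform empirical process, continued periodically. By the Dvoretzky–Kiefer–Wolfowitz inequality and Donsker's theorem, $\sup_z|\Xi_p|/\sqrt n$ has bounded moments and $\Xi_p/\sqrt n$ is asymptotically equicontinuous.

It follows that $N_p(T)/n_p\to r_pT$ and $z_p\to(r_p-\mu_p)T$ in probability. We may therefore replace $z_p$ by its limit, with an error $o(\sqrt n)$ in $L^2$. We may then replace each $X_i(T)$ by $\mu_pT$, since the error is a sum of independent centered terms whose variances tend to zero. The result is

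$$
Y_{\zeta_p}(T)=n_p\mu_pT+\sum_{i\in p}\bigl(\lfloor u_i+r_pT\rfloor-r_pT\bigr)+o(\sqrt n)\quad\text{in }L^2. \tag{21}
$$

By domination, Eq. (21) also holds in the stationary state. Under the cube law its summands are independent and centered, with variance $\{r_pT\}(1-\{r_pT\})$.

**Conditioning on $D$.** A forbidden set with counts $s$ requires at least $s_p$ neurons below $(Ms)_p/n_p$ in each population. Choose a positive $v'$ with $M^Tv'\le\rho v'$ and $\rho<1$. For small $\lambda>0$, this requirement has probability at most

$$
\exp\sum_p\bigl[(e^{\lambda v_p'}-1)(Ms)_p-\lambda v_p'\,s_p\bigr]\le e^{-c|s|}.
$$

Up to a negligible event, $D$ is thus the event that no forbidden set has size at most $n^{1/4}$. That event depends only on the neurons below $Cn^{-3/4}$, whose number is $O(n^{1/4})$ in $L^2$. Given these neurons, the others are independent and uniform on $[Cn^{-3/4},1)$, which changes the mean and variance of each summand by $O(n^{-3/4})$. In the stationary state we therefore have

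$$
\frac1n\operatorname{cov}\bigl(Y_{\zeta_p}(T),Y_{\zeta_q}(T)\bigr)\to\delta_{pq}\kappa_p\{r_pT\}(1-\{r_pT\}). \tag{22}
$$

**Proof of Theorem 1.** Cut $(0,T]$ into windows of length at most $\eta$. Within a window of length $t$, Eq. (16) and polarization show that the residual has variance $nt\Phi+o(n)$, and covariance $o(n)$ with each linear readout.

The residual in one window also has covariance $o(n)$ with any readout in another. To see this, remove a time $\delta$ from both ends of the first window and apply Theorem 2 to what remains. By Eq. (16), the removed pieces contribute at most $C\sqrt\delta\,n+o(n)$. We then let $\delta\to0$. Adding all terms and using Eq. (22) proves Eq. (3).

The spectrum $\mathcal S_n$ is characterized by

$$
\operatorname{var}Y_g(T)=\int\frac{\sin^2\pi fT}{(\pi f)^2}\,\mathcal S_n(df).
$$

Since $\sum_{k\ne0}\sin^2(\pi kx)/(\pi k)^2=\{x\}(1-\{x\})$, the limit in Eq. (3) corresponds to Eq. (4). By polarization, the covariance function of $Y_g(t+T)-Y_g(t)$, divided by $n$, converges to a continuous limit for every $T$. Lévy's continuity theorem gives vague convergence of $\mathcal S_n/n$. ∎

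**The V4 population.** For V4, the analogue of Eq. (11) reads

$$
(1-\alpha_4)N_4=\gamma_4Y_g+\sum_i\bigl(u_i-\{u_i+z\}\bigr),\qquad z=(\gamma_4Y_g+\alpha_4N_4)/n .
$$

The argument for Eq. (21) gives $z\to r_4T$, and lets us replace the sum by $\sum_i(\lfloor u_i+r_4T\rfloor-r_4T)$. This sum is independent of $Y_g$, and its variance is given by Eq. (22). Equation (8) follows.

### F. Dependence on the coupling

Equation (9) follows by integrating $\tau^2/(1+(2\pi f\tau)^2)$ against Eq. (4), using $\sum_{k\in\mathbb Z}(1+\pi^2k^2/y^2)^{-1}=y\coth y$.

**Proof of Theorem 3(a).** By Eq. (7), $Q_0=r\varepsilon^2P_1^2/P_2$ and $Q_\infty=Q_0/(1-P_2)$. Since $P_1\le P_2$, we have $Q_0\le r\varepsilon^2P_1$, which vanishes at both ends.

Put $h=\log\alpha-\alpha$, so that $dh/d\alpha=\varepsilon/\alpha$. Let $\hat s_k$ have weights proportional to $s^{s-1+k}e^{hs}/s!$. Then $P_k=\mathbb P(\hat s_k\ge\theta)$. The moments of the Borel distribution give $\mathbb E\hat s_1=\varepsilon^{-2}$ and $\mathbb E\hat s_2=(1+2\alpha)\varepsilon^{-2}$. For any set of sizes, the logarithmic $h$-derivative of its probability is the conditional mean minus the mean.

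The successive weight ratios of $\hat s_1$ are $(1+1/s)^se^h$, which increase with $s$. Given $\hat s_1\ge\theta$, the variable $\hat s_1-(\theta-1)$ therefore dominates $\hat s_1$ in likelihood ratio. For $\hat s_2$ the ratios $(1+1/s)^{s+1}e^h$ decrease, and the order is reversed. Hence

$$
\frac{d\log P_1}{dh}\ge\theta-1,\qquad\frac{d\log P_2}{dh}\le\theta-1,\qquad\frac{d\log(1-P_2)}{dh}\le\theta-1-\frac{1+2\alpha}{\varepsilon^2},
$$

where the last bound uses $\mathbb E[\hat s_2\mid\hat s_2<\theta]\le\theta-1$. Together with $d\log\varepsilon^2/dh=-2\alpha/\varepsilon^2$, these give $d\log Q_\infty/dh\ge\varepsilon^{-2}$. This is the claimed inequality. ∎

**Proof of Theorem 3(b).** Let $\bar g=s_A+s_B-g$ count the rejected spikes. It is bounded, and it has the same floor as $g$. The total mass of $\nu$ is $(2+\kappa)r\varepsilon$, and the law of $s_a$ does not depend on $\alpha$. Hence $\nu(\bar g\zeta_p)=O(\varepsilon)$ for all $p$, and $G_A\to\chi r$ as $\varepsilon\to0$.

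In Eq. (2) for $\bar g$, the terms with $p=A,B$ are $O(\varepsilon^2)$. The remaining terms give

$$
\varphi=2\sum_{s<\theta}\frac{s^{s+1}e^{-s}}{s!}+\kappa\Bigl(\mathbb E\bar g^2-\varepsilon_a^3\bigl(\mathbb E[\bar g\,s_a]\bigr)^2\Bigr),
$$

where the expectations refer to a cascade started in $a$, at $\alpha=1$. Since $\mathbb Es_a^2=\varepsilon_a^{-3}$, the bracket is non-negative by the Cauchy–Schwarz inequality. Thus $\varphi>0$, and the asymptotics of $Q_\infty$ follow.

Next, $s_B=\zeta_B/\varepsilon$ and $s_A=\zeta_A/\varepsilon+\gamma\zeta_a/(\varepsilon\varepsilon_a)$, while the coefficients of $\bar g$ stay bounded. So $\varepsilon b_A\to1$, $\varepsilon b_B\to1$ and $\varepsilon b_a\to\gamma/\varepsilon_a$. In particular, $Q_\tau\to0$ as $\alpha\to1$ at fixed $\tau$, and a maximizer exists by continuity.

Whenever $\varepsilon\to0$ and $\varepsilon\tau\to\infty$, Eq. (9) and $\mathcal L(y)\sim y/3$ give

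$$
\Phi_\tau=(1+o(1))\Bigl[\varphi r\varepsilon+\frac{2+\kappa\gamma^2/\varepsilon_a^2}{6\tau\varepsilon^2}\Bigr]. \tag{23}
$$

The choice $\varepsilon=\tau^{-1/3}$ shows that $\max_\alpha Q_\tau\ge c\tau^{1/3}$ for large $\tau$.

The floor is continuous and positive on $[0,1)$. Indeed, $g$ vanishes on the unit vectors while $\nu(g)>0$, so $g$ is not linear on the support of $\nu$. Since $Q_\tau\le Q_\infty$, maximizers must have $\varepsilon\to0$. The term of $B$ in Eq. (9) gives $\Phi_\tau\ge c/(\tau\varepsilon^2)$, so they must also have $\varepsilon\ge c\tau^{-1/3}$.

Equation (23) therefore applies to the maximizers. Multiplied by $\tau^{1/3}$, its bracket is a fixed function of $\varepsilon\tau^{1/3}$ which diverges at both ends. Its unique minimum gives Eq. (10). ∎

### G. Parameter values

The default network of [1] has $n=100$, a control population of 10 neurons, coupling parameter $\beta=0.75$, $\theta=5$ and $r=40$ Hz. In our notation this means

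$$
\alpha=0.675,\qquad \alpha_a=1-10^{-1/2},\qquad \gamma=0.95,\qquad \kappa=0.1 .
$$

Its pulse rate corresponds to $u_0\approx0.005$, so that $nu_0\approx0.5$ and $n^2u_0\approx50$.

Table I uses Eqs. (1) and (2) together with the probabilities of sizes below $\theta$. For a cascade started in $a$, the count $s_a$ has the Borel distribution with parameter $\alpha_a$. Given $x=\gamma s_a$, the probability of $s_A=k$ is $x(x+\alpha k)^{k-1}e^{-x-\alpha k}/k!$. The resulting series in $s_a$ were summed numerically.
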